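# Clustering Waveforms with Unknown Noise Levels: A Sharp Recovery Boundary for Dense Connected Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Waveforms of length $T$ with unknown cyclic offsets can be clustered by applying single linkage to their registered squared distances. When noise levels differ between records, the known guarantee asks for a signal gap of order $T$, compared with roughly $\sqrt T$ for equal noise levels. We determine when the linear cost is unavoidable. Suppose that, in registered squared distance, clusters are connected by links of length at most $W$, distinct clusters are at least $B$ apart, and every signal has $m$ neighbors within $\rho\le W$. For white Gaussian noise whose expected energy per record is unknown within a range of width $V$, the minimax boundary for exact recovery is

$$B=\min\Big\{W+2V,\ \rho+\sqrt{W^2+2\rho W}\Big\}.$$

The boundary is sharp to first order when $m\to\infty$ and $W$ dominates the equal-noise fluctuation scale, under mild conditions on the sample size. For $\rho=W$ there is therefore a critical ratio $B/W=1+\sqrt3$. Below it, every method needs signal energy linear in $T$. Above it, for large $m$, a polynomial-time correction of the distance matrix succeeds at the $\sqrt T$ scale, up to logarithms, even when each record has its own unknown Gaussian noise covariance. Without a density condition, and with at least four clusters of at least two records each, the critical ratio lies between 4 and 100.

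**Keywords:** functional data; cyclic registration; heteroskedastic noise; single linkage; exact recovery; minimax boundary.

## 1 Introduction

Sensors on electrical equipment produce long multichannel records in which an event may appear anywhere in the cycle. Grouping such records requires a comparison that ignores the offset and allows the signature of an event to vary within its class. The records are also seldom equally noisy, because load and interference change from one event to the next.

The TC-CyclicClust manuscript [TC] addresses the first two requirements. It registers each pair of records over circular shifts and applies single linkage to the minimized squared errors. Its clusters need no template and only have to be connected by short links. Its recovery theorem permits unequal noise variances in $[\underline\sigma^2,\bar\sigma^2]$, but at a high price. For $p$ channels and a smoothing window $\omega$, the required gap is of order $\bar\sigma^2\sqrt{pT/\omega}$, up to logarithms, when the variances are equal. Otherwise it contains the term $2(\bar\sigma^2-\underline\sigma^2)pT/\omega$. On long records, a slight variation in noise level dominates the condition. The manuscript leaves open whether this reflects the algorithm or the problem.

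Joint registration and clustering has been studied through templates and through shift-invariant similarities (Liu and Yang, 2009; Paparrizos and Gravano, 2015). Recovery of connected clusters is analyzed by Arias-Castro (2011), and, under local density conditions, by Balakrishnan et al. (2013) and Chaudhuri et al. (2014). That high-dimensional noise adds a nearly deterministic amount to each squared distance is classical (Hall et al., 2005), and El Karoui and Wu (2016) study this effect for registered distances. For mixtures with a few centers, unequal noise can be handled by deleting or imputing the diagonal of the Gram matrix (Abbe et al., 2022; Zhang et al., 2022). One can also estimate the noise energy of each point from two estimated neighbors (Royer, 2017; Bunea et al., 2020). These methods use common centers or low rank, which connected clusters do not provide.

The closest work concerns distance correction. Landa et al. (2021) and Landa and Cheng (2023) remove heteroskedastic bias by doubly stochastic scaling. Li et al. (2025) estimate noise magnitudes through assignment problems and bound the errors in a normalized $\ell_1$ norm. These results give robustness and consistency as the dimension and the sample grow. They do not give a boundary for exact recovery, where one misjudged link is fatal and the link length is comparable to the gap.

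The difficulty is familiar from factor analysis: a signal component that no other record shares looks like noise. Giving such components to both ends of a link stretches it without changing the law of the data. The neighbors of the two ends limit the stretch, and we compute this limit. The matching procedure extrapolates each end of a pair away from the other and measures how close the result comes to an average of other records.

We obtain three results.

1. **A noise-corrected algorithm.** It post-processes the registered distance matrix and needs no information on the noise. It recovers the clusters once $B$ exceeds $\rho+\sqrt{W^2+2\rho W}$ by $38\rho/m$ plus a term of the equal-noise order. The noise may have any Gaussian covariance within a record.

2. **A matching lower bound for all procedures.** Together with the first result, it gives the exact first-order boundary as $m\to\infty$. For $\rho=W$ and at least four clusters, the correction of order $1/m$ is also necessary. To our knowledge the boundary is new even without shifts.

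3. **A guarantee under the cluster assumptions of [TC] alone.** For pure cyclic shifts, the linear term can be dropped when $B/W$ exceeds 100. With at least four clusters, it cannot be dropped when $B/W<4$.

Section 2 describes the algorithm, Section 3 states the results, and Section 4 discusses their scope. Sections 5 and 6 prove the upper and lower bounds.

## 2 Algorithm: Noise-Corrected Clustering of Waveforms

We observe $x_1,\dots,x_n\in\mathbb R^{T\times p}$ with $T\ge2$. Put $N=pT$, and let $\|\cdot\|$ be the Frobenius norm. Let $S_h$ shift all channels cyclically by $h$, and let $H$ be a subgroup of $\mathbb Z_T$. The registered distances are

$$D_{ij}=\min_{h\in H}\|x_i-S_hx_j\|^2 .$$

Up to normalization, this is the core cyclic dissimilarity of [TC], without the trend correction.

Let $M$ be a symmetric matrix with zero diagonal. For weights $b\in[0,\infty)^n$ with $b_i=0$ and sum $\beta$, define

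$$\Lambda_i(b;M)=\beta\sum_k b_kM_{ik}-\frac12\sum_{k,l}b_kb_lM_{kl}. \tag{1}$$

If $M_{kl}=\|z_k-z_l\|^2$, then $\Lambda_i(b;M)=\|\sum_kb_k(z_k-z_i)\|^2$. If $M'_{kl}=M_{kl}+a_k+a_l$ for $k\ne l$ and $M'_{kk}=0$, direct expansion gives

$$\Lambda_i(b;M')=\Lambda_i(b;M)+\beta^2a_i+\sum_kb_k^2a_k. \tag{2}$$

The first stage estimates the noise energies roughly. Starting from $\hat v=0$, update all coordinates simultaneously, $\lceil3\log N\rceil$ times, by

$$\hat v_j\leftarrow\frac16\min_{k\ne l,\ k,l\ne j}\big\{3D_{jk}+3D_{jl}-D_{kl}-2\hat v_k-2\hat v_l\big\}. \tag{3}$$

Set $\hat d_{ij}=D_{ij}-\hat v_i-\hat v_j$ for $i\ne j$, and $\hat d_{ii}=0$.

The second stage corrects each pair separately. Write $\mathbf 1_k$ for the $k$th basis vector. Fix an ordered pair $(i,j)$ and $\lambda\ge0$. For probability vectors $c$ supported outside $\{i,j\}$, let

$$\Phi(c)=\Lambda_i(\lambda\mathbf 1_j+c;\hat d).$$

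In Euclidean terms, this is the squared distance from the extrapolated point $(1+\lambda)z_i-\lambda z_j$ to the average $\sum_kc_kz_k$. With $\alpha_t=2/(t+1)$ and $c^{(0)}=0$, define

$$c^{(t)}=(1-\alpha_t)c^{(t-1)}+\alpha_t\mathbf 1_{k_t},\qquad t=1,\dots,m, \tag{4}$$

where $k_t\notin\{i,j,k_1,\dots,k_{t-1}\}$ minimizes $\Phi(c^{(t)})$. This is a greedy scheme of Frank–Wolfe type (Frank and Wolfe, 1956; Jaggi, 2013), modified so that no record is used twice. Let $\Phi^\lambda_{ij}=\Phi(c^{(m)})$, and set

$$\tilde d_{ij}=\max_{\lambda\in\{0,\frac1{2m},\frac2{2m},\dots,\frac12\}}\left\{\hat d_{ij}-\frac{\Phi_{ij}^\lambda+\Phi_{ji}^\lambda}{(1+\lambda)^2+\lambda^2}\right\}. \tag{5}$$

The first-stage errors of records $i$ and $j$ cancel exactly in (5), while those of the other records are damped by averaging. What remains is, up to a small error, a lower bound on the signal distance. If $i$ and $j$ belong to different clusters, moving away from $j$ can bring $i$ closer to its own neighbors, and this raises the lower bound.

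> **Algorithm 1.** NC-CyclicClust$(X,K,m)$
>
> **Input:** waveforms $x_1,\dots,x_n$; number of clusters $K$; neighbor count $m\le n-2$.
>
> 1. Compute $D$.
> 2. Compute $\hat v$ by (3) and form $\hat d$.
> 3. If $m=1$, set $\tilde d=\hat d$. Otherwise compute $\tilde d$ by (4) and (5).
> 4. Apply single linkage to $\tilde d$ and return the partition into $K$ clusters.

### 2.1 Implementation

The fast Fourier transform gives $D$ in $O(n^2pT\log T)$ operations. Step 2 takes $O(n^3\log N)$. Maintaining the sums $\sum_kc_k\hat d_{uk}$ for all $u$ makes each greedy step cost $O(n)$, so Step 3 takes $O(n^3m^2)$. Negative entries of $\tilde d$ are harmless, since single linkage uses only their order.

## 3 Theory

We work with the model

$$x_i=g_i+\xi_i,\qquad \operatorname{vec}(\xi_i)\sim N(0,\Sigma_i)\ \text{independently over } i. \tag{6}$$

The signals $g_i$ are deterministic. The covariances are unknown and satisfy $\|\Sigma_i\|_{\rm op}\le\sigma^2$ and $\|\Sigma_i\|_F\le\nu$, with $\sigma>0$. The signal distances are $\eta_{ij}=\min_{h\in H}\|g_i-S_hg_j\|^2$.

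Let $K\ge2$ and $0\le\rho\le W$. The class $\mathcal P(W,B,\rho,m)$ consists of signals, together with a partition $\mathcal C$ into $K$ clusters, such that:

- **(A1)** each cluster is connected by links with $\eta_{ij}\le W$;
- **(A2)** $\eta_{ij}\ge B$ whenever $i$ and $j$ lie in different clusters;
- **(A3)** each $i$ has at least $m$ other members $k$ of its cluster with $\eta_{ik}\le\rho$.

Condition (A3) is a density condition of the kind used for robust single linkage. For $m=1$ and $\rho=W$, it only says that clusters have at least two members, and we recover the cluster assumptions of [TC].

For $\delta\in(0,1)$, put

$$\gamma=\log\frac{nT}{\delta},\qquad \Delta_m=\sigma\sqrt{\gamma W}+\nu\sqrt\gamma+m\sigma^2\gamma,\qquad B_*(W,\rho)=\rho+\sqrt{W^2+2\rho W}.$$

Throughout, $C$ denotes an absolute constant whose value may change.

**Theorem 1.** *Assume (6) and (A1)–(A3) with $m\ge2$. If*

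$$B\ge B_*(W,\rho)+\frac{38\rho}{m}+C\Delta_m, \tag{7}$$

*then Algorithm 1 returns $\mathcal C$ with probability at least $1-\delta$.*

**Theorem 2.** *Assume (6), (A1) and (A2), and suppose that every cluster has at least two members. If $B\ge100W+C\Delta_1$, then Algorithm 1 with $m=1$ returns $\mathcal C$ with probability at least $1-\delta$.*

Neither condition involves the spread of the noise energies $\operatorname{tr}\Sigma_i$, and the algorithm does not use $W$, $B$, $\rho$, $\sigma$ or $\nu$.

Both theorems apply to the smoothed and centered waveforms of [TC], which have length $\tau=T-\omega+1$. Their noise covariance in channel $r$ is $\sigma_{r,i}^2\Sigma_\omega$, where $\|\Sigma_\omega\|_{\rm op}\le1$ and $\operatorname{tr}\Sigma_\omega\le\tau/\omega$. We may therefore take $\sigma=\bar\sigma$ and $\nu=\bar\sigma^2\sqrt{p\tau/\omega}$. The term $\nu\sqrt\gamma$ is then the scale that [TC] obtains for equal variances.

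We turn to necessity, for which white noise suffices. Suppose that channel $r$ of record $i$ has noise $N(0,\sigma_{r,i}^2I_T)$, with $\sigma_{r,i}^2\in[\underline\sigma^2,\bar\sigma^2]$, independently over $r$ and $i$. Put $V=N(\bar\sigma^2-\underline\sigma^2)$, and define

$$\mathcal R=\inf_{\hat{\mathcal C}}\ \sup\ \mathbb P(\hat{\mathcal C}\ne\mathcal C),\qquad B_c=\min\{W+2V,\ B_*(W,\rho)\}.$$

The supremum runs over $\mathcal P(W,B,\rho,m)$ and over the variances. The estimator may use every parameter of the class.

**Theorem 3.** *Let $W>0$, $\theta\in(0,1)$ and $n\ge(K+1)(m+1)+1$. Then*

$$\mathcal R\ge\tfrac12-n^2e^{-N\theta^2/8}$$

*in each of the following cases:*

*(a) $B\le(1-\theta)^2B_c$.*

*(b) $K\ge4$, $\rho=W$, $V\ge3W/2$ and $B<(1-\theta)^2\kappa_mW$, where $\kappa_1=4$ and $\kappa_m=1+\sqrt{3+2/m}$ for $m\ge2$.*

The two bounds meet when $m$ is large.

**Corollary 1.** *In the white-noise model, consider a sequence of problems with*

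$$m\to\infty,\qquad n\ge(K+1)(m+1)+1,\qquad \log n=o(N),\qquad \bar\sigma^2\sqrt{N\log(nT)}=o(W).$$

*Fix $\varepsilon\in(0,1)$. If $B\ge(1+\varepsilon)B_c$, then $\mathcal R\to0$, and a polynomial-time procedure attains this. If $B\le(1-\varepsilon)B_c$, then $\liminf\mathcal R\ge1/2$.*

The branch $W+2V$ is attained by uncorrected single linkage. Thus the linear term in [TC] is sharp, including its factor 2, up to the point where it reaches $B_*-W$. Beyond that point, further uncertainty about the noise levels costs nothing to first order.

To see the effect on the required signal strength, fix $\underline\sigma<\bar\sigma$, take $\rho=W$ and $B=\kappa W$, and suppose $\log n=o(N)$.

- If $1<\kappa<1+\sqrt3$, every consistent method needs $W\ge(2-o(1))V/(\kappa-1)$. This is linear in $pT$, however large $m$ is.
- If $\kappa>1+\sqrt3+38/m$ with $m\ge2$, it suffices that $W$ exceed $\bar\sigma^2\sqrt{pT\log(nT)}$ times a constant depending on $\kappa$ and $m$.

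For $K\ge4$, the ratio at which the linear cost disappears is therefore $1+\sqrt3+\Theta(1/m)$.

The value $\kappa_1=4$ has a simple source. Take four points at unit spacing on a line, which form one cluster. Add $a_i+a_j$ to their squared distances, with $a=(-\frac32,\frac32,\frac32,-\frac32)$. The result is a parallelogram with sides 1 and 2, consisting of two pairs at distance 2 from each other.

## 4 Discussion and Future Work

The lower bound uses broadband signal components. If the signals are known to be smooth and the noise is known to be white, the noise level can be read from the high frequencies, and the obstruction disappears. Theorems 1 and 2 require neither assumption, so they also cover interference in the same band as the signal.

Several questions remain. We have not found the exact critical ratio for fixed $m$, and the constants 38 and 100 are not optimized. We do not claim that the remainder $\Delta_m$ is optimal. The analysis needs the shifts to form a group of isometries, so it does not cover the trend correction of [TC]. The practical behavior of the algorithm has not been tested.

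## 5 Proof of Theorems 1 and 2

The argument has three steps. The first makes the problem deterministic. It shows that removing suitable noise energies from $D$ leaves a matrix on which the forms (1) are nonnegative. This nonnegativity is the Lang–Schroeder–Sturm inequality of nonnegatively curved spaces (Lang and Schroeder, 1997; Sturm, 1999), and we prove the version needed here directly. Put $\zeta=\nu\sqrt\gamma+m\sigma^2\gamma$.

**Lemma 1.** *There is an absolute constant $C_1$ such that, with probability at least $1-\delta$, the following holds. There are real numbers $v_1,\dots,v_n$ for which the matrix with entries $d_{ij}=D_{ij}-v_i-v_j$ for $i\ne j$, and $d_{ii}=0$, satisfies:*

*(a) $\Lambda_i(b;d)\ge0$ for all $i$ and all $b\ge0$ with $b_i=0$ and at most $m+1$ nonzero entries;*

*(b) $|d_{ij}-\eta_{ij}|\le\theta\eta_{ij}+C_1(\sigma^2\gamma/\theta+\zeta)$ for all $i\ne j$ and $\theta\in(0,1]$;*

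*(c) $|v_i-\operatorname{tr}\Sigma_i|\le C_1\zeta$ for all $i$.*

We work on this event from now on. Part (a) with one nonzero weight gives $d_{ik}\ge0$. With two nonzero weights it gives

$$b_k^2d_{ik}+b_l^2d_{il}+b_kb_l(d_{ik}+d_{il}-d_{kl})\ge0 .$$

Optimizing over $b_k/b_l$ shows that $\sqrt d$ satisfies the triangle inequality.

The second step bounds the first-stage errors $\epsilon_i=\hat v_i-v_i$. Put $s=\max_i|v_i|/N$.

**Lemma 2.** *(a) If every record has two others with $d_{ik}\le\rho$, then $|\epsilon_i|\le9\rho/5+s$ for all $i$.*

*(b) Suppose that every record has another with $d_{ik}\le W$, where $W>0$. Let $r_i^2$ be the second smallest of the numbers $d_{ik}$, $k\ne i$. Then*

$$-6W-s\le\epsilon_i\le\tfrac13\big(r_i^2+r_i\sqrt W+W\big)+4W+s .$$

The third step analyzes the extrapolation.

**Lemma 3.** *Let $m\ge2$. Suppose that $d$, in place of $\eta$, satisfies (A2) and (A3), and that $|\epsilon_k|\le2\rho$ for all $k$. Then*

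$$\tilde d_{ij}\le d_{ij}+\frac{16\rho}{3m}\qquad\text{for all } i\ne j .$$

*If $i$ and $j$ lie in different clusters, then for every $y\in\{1,1+\frac1m,\dots,2\}$,*

$$\tilde d_{ij}\ge\frac{2\{y(B-\rho)-\rho\}}{y^2+1}-\frac{80\rho}{3m}.$$

The lemmas are proved in Section 5.2. We also use the basic property of single linkage: if every cluster is connected by links of dissimilarity at most $a$, and all between-cluster dissimilarities exceed $a$, then the cut at $K$ clusters is $\mathcal C$.

Take $\theta=\min\{1/2,\sigma\sqrt{\gamma/W}\}$, with $\theta=1/2$ if $W=0$. Define

$$\zeta_1=C_1\sigma^2\gamma/\theta+5(1+C_1)\zeta,$$

$$W_1=(1+\theta)W+\zeta_1,\qquad \rho_1=(1+\theta)\rho+\zeta_1,\qquad B_1=(1-\theta)B-\zeta_1 .$$

Then $0<\rho_1\le W_1$ and $\theta W+\zeta_1\le C\Delta_m$. By Lemma 1(b), the matrix $d$ satisfies (A1)–(A3) with parameters $(W_1,B_1,\rho_1,m)$. Since $\operatorname{tr}\Sigma_i\le N\sigma^2$ and $\sigma^2\le\zeta$, Lemma 1(c) gives

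$$s\le(1+C_1)\zeta\le\rho_1/5. \tag{8}$$

**Proof of Theorem 1.** On the cone $0\le\rho\le W$ we have $0\le\partial_WB_*\le2/\sqrt3$ and $0\le\partial_\rho B_*\le2$. Moreover, $B_*+38\rho/m\le22W$ and $(1-\theta)^{-1}\le1+2\theta$. Hence (7), with $C$ large enough, implies

$$B_1\ge B_*(W_1,\rho_1)+38\rho_1/m. \tag{9}$$

Lemma 2(a) and (8) give $|\epsilon_k|\le2\rho_1$, so Lemma 3 applies. Put $W_2=W_1+32\rho_1/m$. Exact recovery follows if some grid point $y$ satisfies $2\{y(B_1-\rho_1)-\rho_1\}>(y^2+1)W_2$. With $y_*=\sqrt{1+2\rho_1/W_2}$, this inequality is

$$B_1>\rho_1+\frac{W_2}2\Big(y+\frac{y_*^2}y\Big)=B_*(W_2,\rho_1)+\frac{W_2(y-y_*)^2}{2y}. \tag{10}$$

We have $1\le y_*\le\min\{\sqrt3,\,1+\rho_1/W_2\}$. Let $y$ be the largest grid point not exceeding $y_*$. Then $y_*-y\le\min\{1/m,\rho_1/W_2\}$, so the last term in (10) is at most $\rho_1/(2m)$. Also,

$$B_*(W_2,\rho_1)\le B_*(W_1,\rho_1)+\frac{64}{\sqrt3}\,\frac{\rho_1}m .$$

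Since $64/\sqrt3+1/2<38$, inequality (9) implies (10). ∎

**Proof of Theorem 2.** Take $m=1$ and $\rho=W$. For $C$ large enough, the hypothesis gives $B_1\ge100W_1$. Rescale so that $W_1=1$. Then $s\le1/5$ by (8).

By Lemma 2(b), every link with $d_{ij}\le1$ has $\hat d_{ij}\le13+2s<14$. Now let $i$ and $j$ lie in different clusters, and put $R=\sqrt{d_{ij}}\ge10$. Record $j$ and a neighbor of $i$ in its own cluster are two distinct records within distance $R$ of $i$. Thus $r_i\le R$, and likewise $r_j\le R$. It follows that

$$\hat d_{ij}\ge R^2-\tfrac23(R^2+R+1)-8-2s\ge18-2s>14 .$$

Single linkage on $\hat d$ therefore returns $\mathcal C$. ∎

### 5.1 Asymptotic Implication: Proof of Corollary 1

The lower bound is Theorem 3(a) with $\theta=\varepsilon/2$. For the upper bound, take $\delta=1/(nT)$, $\sigma=\bar\sigma$ and $\nu=\bar\sigma^2\sqrt N$. Then $\gamma=o(N)$ and $\nu\sqrt\gamma=o(W)$.

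If $B_c=B_*$, run Algorithm 1 with $m'=\min\{m,\lceil\sqrt{N/\gamma}\rceil\}$. Condition (A3) holds for $m'$, and we have $m'\to\infty$ and $\Delta_{m'}=o(W)$. Since $B_c\ge W$, condition (7) eventually holds.

If $B_c=W+2V$, apply single linkage to $D$. Use Lemma 1 with $m=1$ and $\theta=\bar\sigma\sqrt{\gamma/W}\to0$. The links in (A1) have $D_{ij}\le W+2N\bar\sigma^2+o(W)$. Between-cluster pairs have $D_{ij}\ge(1-\theta)B+2N\underline\sigma^2-o(W)$. The second bound eventually exceeds the first. ∎

### 5.2 Proofs of the Auxiliary Results

**Proof of Lemma 1.** We use the Gaussian quadratic-form bound

$$\mathbb P\big(|z^\top Az-\operatorname{tr}A|>2\|A\|_F\sqrt u+2\|A\|_{\rm op}u\big)\le2e^{-u}$$

for standard Gaussian $z$. It holds for positive semidefinite $A$ (Laurent and Massart, 2000) and for symmetric $A$ with zero diagonal (Boucheron et al., 2013, Example 2.12).

For $k\ne l$, the product $\langle\xi_k,S_h\xi_l\rangle$ is a bilinear form in independent standard Gaussian vectors, with matrix $\Sigma_k^{1/2}S_h\Sigma_l^{1/2}$. This matrix has operator norm at most $\sigma^2$, and its squared Frobenius norm is $\operatorname{tr}(\Sigma_kS_h\Sigma_lS_h^\top)\le\nu^2$. Take $u=3\gamma$ and note that $nT\ge8$. A union bound shows that, with probability at least $1-\delta/2$,

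$$|\langle\xi_k,S_h\xi_l\rangle|\le C\zeta,\qquad \big|\|\xi_k\|^2-\operatorname{tr}\Sigma_k\big|\le C\zeta \tag{11}$$

for all $k\ne l$ and all $h$.

Next fix $q\le m+2$ distinct records and a shift $h_k$ for each. Let $\Pi$ project onto the span of their shifted signals $S_{h_k}g_k$. The variable $\|\Pi S_{h_k}\xi_k\|$ has mean at most $\sigma\sqrt q$ and is a $\sigma$-Lipschitz function of a standard Gaussian vector. It exceeds $4\sigma\sqrt{q\gamma}$ with probability at most $e^{-3q\gamma}$. There are at most $q(nT)^q$ such variables for each $q$, and $\sum_{q\ge1}q(nT)^qe^{-3q\gamma}\le\delta/2$. Thus, with probability at least $1-\delta$, all these bounds and (11) hold together.

On this event, take real coefficients $a_k$ on any such $q$ records, and put $f=\sum_ka_kS_{h_k}g_k$. Since $f=\Pi f$, expanding the square gives

$$\left|\Big\|\sum_ka_kS_{h_k}x_k\Big\|^2-\sum_ka_k^2\|\xi_k\|^2-\|f\|^2\right|\le8\sigma\sqrt{q\gamma}\,\|a\|_1\|f\|+C\zeta\|a\|_1^2. \tag{12}$$

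Completing the square in $\|f\|$ yields, for an absolute constant $C_0$,

$$\Big\|\sum_ka_kS_{h_k}x_k\Big\|^2\ge\sum_ka_k^2\|\xi_k\|^2-C_0\zeta\|a\|_1^2. \tag{13}$$

Set $v_k=\|\xi_k\|^2-4C_0\zeta$. Part (c) follows from (11). For part (b), apply (12) with $q=2$ and $a=(1,-1)$. Bound its right side by $\theta\|f\|^2+C(\sigma^2\gamma/\theta+\zeta)$, and minimize over the shift.

For part (a), let $y_k$ be a shift of $x_k$ with $\|x_i-y_k\|^2=D_{ik}$. Since $H$ is a group, $\|y_k-y_l\|^2\ge D_{kl}$. These distances enter (1) with nonpositive coefficients. Applying (13) with $\|a\|_1=2\beta$, we obtain

$$\Lambda_i(b;D)\ge\Big\|\sum_kb_k(y_k-x_i)\Big\|^2\ge\beta^2v_i+\sum_kb_k^2v_k .$$

By (2), this says that $\Lambda_i(b;d)\ge0$. ∎

**Proof of Lemma 2.** In terms of the errors, the update (3) is $\epsilon\leftarrow\mathcal T\epsilon$, where

$$(\mathcal T\epsilon)_j=\frac16\min_{k\ne l,\ k,l\ne j}\big\{3d_{jk}+3d_{jl}-d_{kl}-2\epsilon_k-2\epsilon_l\big\}.$$

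This map is $2/3$-Lipschitz in the maximum norm. The initial error is $-v$, and $(2/3)^{\lceil3\log N\rceil}\le1/N$. The final error is therefore within $s$ of the corresponding iterate started at $0$. It suffices to find a box that contains $0$ and is mapped into itself by $\mathcal T$.

For (a), take $-6\rho/5\le\epsilon_j\le9\rho/5$. Using two neighbors of $j$ gives $(\mathcal T\epsilon)_j\le\rho+\frac23\cdot\frac65\rho=\frac95\rho$. The triangle inequality gives $3d_{jk}+3d_{jl}-d_{kl}\ge0$, so $(\mathcal T\epsilon)_j\ge-\frac23\cdot\frac95\rho=-\frac65\rho$.

For (b), rescale so that $W=1$, put $\phi(r)=(r^2+r+1)/3$, and take the box

$$-6\le\epsilon_j\le\phi(r_j)+4 .$$

Let $j'$ be a nearest neighbor of $j$.

For the upper bound, choose $k=j'$ and let $l$ be the second nearest neighbor. With $a=\sqrt{d_{jk}}\le1$, we have $d_{kl}\ge(r_j-a)^2$. Hence

$$6(\mathcal T\epsilon)_j\le2a^2+2r_j^2+2ar_j+24\le6\{\phi(r_j)+4\}.$$

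For the lower bound, take any admissible $k,l$, and put $a=\sqrt{d_{jk}}$ and $b=\sqrt{d_{jl}}$. Since $d_{kl}\le(a+b)^2$, the expression in braces is at least

$$2a^2+2b^2-2ab-2\phi(r_k)-2\phi(r_l)-16. \tag{14}$$

Suppose first that neither $k$ nor $l$ is $j'$. Comparing with the records $j$ and $j'$ gives $r_k\le a+1$ and $r_l\le b+1$. We have $2a^2+2b^2-2ab\ge a^2+b^2$ and $a^2-2\phi(a+1)=a^2/3-2a-2\ge-5$. So (14) is at least $-26$.

Otherwise, say $k=j'$. Then $a\le1$, and $r_l\le b+1$ as before. Comparing $k$ with $j$ and $l$ gives $r_k\le b+1$. So (14) is at least

$$2b^2-2b-4\phi(b+1)-16=\tfrac23b^2-6b-20\ge-33.5 .$$

In both cases $(\mathcal T\epsilon)_j\ge-6$. ∎

**Proof of Lemma 3.** Put $E=2\rho$. Fix $(i,j)$ and $\lambda$, and define

$$F(c)=\Lambda_i(\lambda\mathbf 1_j+c;d)-\sum_kc_k^2\epsilon_k .$$

By (2), $\Phi(c)=F(c)-(1+\lambda)^2\epsilon_i-\lambda^2\epsilon_j$. The greedy step thus also minimizes $F$. Write $F_{ij}=F(c^{(m)})$ and $q_\lambda=(1+\lambda)^2+\lambda^2\ge1$. Since $\hat d_{ij}=d_{ij}-\epsilon_i-\epsilon_j$, the expression in braces in (5) equals

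$$d_{ij}-\frac{F_{ij}+F_{ji}}{q_\lambda}. \tag{15}$$

The nonzero entries of $c^{(t)}$ are $2a/\{t(t+1)\}$ for $a=1,\dots,t$. Therefore

$$\|c^{(t)}\|_2^2=\frac{2(2t+1)}{3t(t+1)}\le\frac4{3t}.$$

Lemma 1(a) now gives $F_{ij}\ge-4E/(3m)$, and the same holds for $F_{ji}$. With (15), this proves the first claim.

Now let $i$ and $j$ lie in different clusters. Let $U$ be a set of $m$ neighbors of $i$ as in (A3), so that $j\notin U$. For $u\in U$,

$$\Lambda_i(\lambda\mathbf 1_j+\mathbf 1_u;d)=\lambda(1+\lambda)d_{ij}+(1+\lambda)d_{iu}-\lambda d_{ju}\le r,$$

where $r=\lambda(1+\lambda)d_{ij}+(1+\lambda)\rho-\lambda B$. Thus $F(\mathbf 1_u)\le r-\epsilon_u$.

At each step $t\le m$, some $u\in U$ is still unused. For $t\ge2$, write $c=c^{(t-1)}$ and $\alpha=\alpha_t$. Expanding the quadratic term of (1) gives

$$F\big((1-\alpha)c+\alpha\mathbf 1_u\big)=(1-\alpha)F(c)+\alpha F(\mathbf 1_u)-\alpha(1-\alpha)\Lambda_u(c;\hat d).$$

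By (2) and Lemma 1(a), now centered at $u$, we have $\Lambda_u(c;\hat d)\ge-\epsilon_u-E\|c\|_2^2$. Also $(1-\alpha)\|c\|_2^2\le2\alpha/3$. The terms in $\epsilon_u$ combine to $-\alpha^2\epsilon_u$, so the greedy choice satisfies

$$F(c^{(t)})-r\le(1-\alpha_t)\{F(c^{(t-1)})-r\}+\tfrac53\alpha_t^2E .$$

For $t=1$ the same bound holds with the first term absent, because $F(c^{(1)})\le r+E$. Multiply by $t(t+1)$ and sum over $t\le m$. The sum telescopes and gives

$$F_{ij}\le r+\frac{20E}{3(m+1)}.$$

The same bound holds for $F_{ji}$. Since $q_\lambda-2\lambda(1+\lambda)=1$, expression (15) is at least

$$\frac{d_{ij}+2\lambda B-2(1+\lambda)\rho}{q_\lambda}-\frac{40E}{3m}.$$

Finally use $d_{ij}\ge B$ and put $y=1+2\lambda$, so that $q_\lambda=(y^2+1)/2$. This gives the second claim. ∎

## 6 Proof of Theorem 3

We construct two configurations with different partitions and then make their data distributions identical. A positive semidefinite matrix $G$ defines squared distances $G_{ii}+G_{jj}-2G_{ij}$. We say that $G$ satisfies (A1)–(A3) when these distances do.

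**Step 1: Reduction to two Gram matrices.** Suppose that $G^0$ and $G^1$ are positive semidefinite and that $G^1-G^0$ is diagonal, with entries at most $V$ in absolute value. Suppose also that they satisfy (A1)–(A3) with parameters $(W,B',\rho,m)$ for two different partitions into $K$ clusters. We claim that the conclusion of the theorem holds whenever $B\le(1-\theta)^2B'$.

Put $\tilde G^a=(1-\theta)G^a$. Under hypothesis $a\in\{0,1\}$, draw $f_1,\dots,f_n\in\mathbb R^{T\times p}$ as follows. For each of the $N$ coordinates, independently, the vector of their $n$ values has law $N(0,\tilde G^a/N)$. Set $g_i=g_*+f_i$, where $g_*$ is a fixed waveform, and use the noise variances

$$\sigma_{r,i}^2=\underline\sigma^2+\big(\tilde G^{1-a}_{ii}-\tilde G^a_{ii}\big)_+/N\ \in\ [\underline\sigma^2,\bar\sigma^2].$$

The data are then Gaussian, with the same mean and covariance under both hypotheses. Every estimator has average error probability at least $1/2$.

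It remains to check that the random signals belong to the class. Each $\|f_i-f_j\|^2$ is its squared distance under $\tilde G^a$ multiplied by a $\chi_N^2/N$ variable. With probability at least $1-n^2e^{-N\theta^2/8}$, all these factors lie in $[1-\theta,1+\theta]$.

To exclude nonzero shifts we use a common anchor, as in [TC]. Let $g_*$ have a single nonzero entry, equal to $L_0$. For $h\ne0$,

$$\|g_i-S_hg_j\|\ge\sqrt2L_0-\|f_i\|-\|f_j\| .$$

With probability tending to one as $L_0\to\infty$, we therefore have $\eta_{ij}=\|f_i-f_j\|^2$ for all pairs. On these two events the signals lie in $\mathcal P(W,B,\rho,m)$, because $(1+\theta)(1-\theta)\le1$ and $(1-\theta)^2B'\ge B$. Subtracting the exceptional probability and letting $L_0\to\infty$ proves the claim.

**Step 2: The construction for (a).** Put

$$w=\sqrt W,\qquad t=\frac{\sqrt{W+2\rho}-w}2,\qquad A_*=\rho-t^2,\qquad A=\min\{V,A_*\}.$$

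From $2t^2+2tw=\rho$ we obtain $A_*\ge0$ and

$$W+2A_*=(w+t)^2+A_*=B_*\le W+2\rho=(w+2t)^2. \tag{16}$$

In particular, $W+2A=B_c$.

Place seven sites on a line, with consecutive gaps

$$t,\ w,\ t,\ t,\ w,\ t .$$

Sites 1, 4 and 7 hold at least $m$ records each. Sites 2, 3, 5 and 6 hold one record each. Add $K-2$ distant sites on the same line, each holding $m+1$ records and forming its own cluster. The assumption on $n$ permits this, and any surplus records go to site 1.

In configuration 0, displace the records at sites 2 and 3 by $\sqrt A$ along two new orthogonal directions. The seven sites are partitioned as $\{1,2\}$ and $\{3,\dots,7\}$. In configuration 1, displace the records at sites 5 and 6 instead, and use the partition $\{1,\dots,5\}$ and $\{6,7\}$. The two Gram matrices differ only on the diagonal, by at most $A\le V$.

By symmetry it suffices to check configuration 0. Each link across a gap $t$ has squared length at most $t^2+A\le\rho$, and the link between sites 5 and 6 has squared length $W$. This gives (A1) and (A3). Every between-cluster squared distance among the seven sites is at least one of

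$$W+2A,\qquad (w+t)^2+A,\qquad (w+2t)^2 .$$

By (16) and $A\le A_*$, each of these is at least $W+2A=B_c$. Step 1 with $B'=B_c$ proves (a).

**Step 3: The construction for (b).** Rescale so that $W=\rho=1$. Let $b=1/2$ if $m\ge2$, and let $b\in(0,3/2)$ if $m=1$. Put

$$e=b/m,\qquad y=\sqrt{3+4e}.$$

A block consists of $2m+2$ records: a set $U_-$ of size $m$, two single records $i_-$ and $i_+$, and a set $U_+$ of size $m$. Let the vector $z$ take the values $-y/2,-1/2,1/2,y/2$ on these four groups. Write $\mathbf 1_U$ for the indicator of $U$ and $\mathbf 1$ for the all-ones vector. For large $L$, define

$$G^{\rm join}=zz^\top+L\mathbf 1\mathbf 1^\top+b\sum_{\pm}\Big\{\operatorname{diag}(\mathbf 1_{U_\pm})-\frac1m\mathbf 1_{U_\pm}\mathbf 1_{U_\pm}^\top\Big\},$$

$$G^{\rm split}=zz^\top+L\mathbf 1\mathbf 1^\top+\frac y2\operatorname{diag}(\mathbf 1_{\{i_-,i_+\}})-e\sum_\pm\mathbf 1_{U_\pm}\mathbf 1_{U_\pm}^\top .$$

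Their difference is diagonal, with entries at most $3/2\le V$ in absolute value. The matrix $G^{\rm join}$ is a sum of positive semidefinite matrices.

The quadratic form of $G^{\rm split}$ depends only on the sums of the coefficients over the four groups. It decouples into an even and an odd part. On even sums $(c_2,c_1,c_1,c_2)$ it equals

$$4L(c_1+c_2)^2+yc_1^2-2ec_2^2 .$$

This is nonnegative for large $L$, because $y>2e$ when $e<3/2$. On odd sums $(-c_2,-c_1,c_1,c_2)$ it equals

$$(c_1+yc_2)^2+yc_1^2-2ec_2^2 .$$

This form has a positive coefficient on $c_1^2$ and determinant $(1+y)(3+2e)-(3+4e)>0$. Thus $G^{\rm split}$ is positive semidefinite.

The squared distances are as follows, with the symmetric cases omitted.

| Pair | $G^{\rm join}$ | $G^{\rm split}$ |
|---|---|---|
| two records of $U_+$ (when $m\ge2$) | $1$ | $0$ |
| $i_+$ and $U_+$ | $(y-1)^2/4+b-e$ | $1$ |
| $i_-$ and $i_+$ | $1$ | $1+y$ |
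| $i_-$ and $U_+$ | $(y+1)^2/4+b-e$ | $1+y$ |
| $U_-$ and $U_+$ | $y^2+2(b-e)$ | $3+2e$ |

We have $(y-1)^2/4+b-e\le1$: for $m=1$ because $y<3$ and $b=e$, and for $m\ge2$ because $y\le2$ and $b=1/2$. Hence $G^{\rm join}$ describes one cluster satisfying (A1) and (A3). Since $3+2e\ge1+y$, the matrix $G^{\rm split}$ describes two such clusters, separated by $1+y$.

**Step 4: Equalizing the number of clusters.** Let $G^0$ be block diagonal, with first two blocks $G^{\rm join}$ and $G^{\rm split}$. Let $G^1$ have these two blocks in the opposite order. In both matrices, divide the remaining records among $K-3$ further blocks of the form $L\mathbf 1\mathbf 1^\top$, each of size at least $m+1$. For large $L$, different blocks are more than $1+y$ apart in squared distance.

Both configurations have $K$ clusters, and their partitions differ. Step 1 applies with $B'=1+y$. For $m\ge2$ this equals $\kappa_m$. For $m=1$ it tends to 4 as $b\uparrow3/2$, and the strict inequality in (b) lets us choose $b$ with $B\le(1-\theta)^2B'$. This proves (b). ∎

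## References

[TC] Manuscript introducing TC-CyclicClust, a trend-corrected cyclic clustering procedure for electrical event waveforms.

Abbe, E., Fan, J. and Wang, K. (2022). An $\ell_p$ theory of PCA and spectral clustering. *Annals of Statistics* 50.

Arias-Castro, E. (2011). Clustering based on pairwise distances when the data is of mixed dimensions. *IEEE Transactions on Information Theory* 57.

Balakrishnan, S., Narayanan, S., Rinaldo, A., Singh, A. and Wasserman, L. (2013). Cluster trees on manifolds. *NeurIPS*.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Bunea, F., Giraud, C., Luo, X., Royer, M. and Verzelen, N. (2020). Model assisted variable clustering: minimax-optimal recovery and algorithms. *Annals of Statistics* 48.

Chaudhuri, K., Dasgupta, S., Kpotufe, S. and von Luxburg, U. (2014). Consistent procedures for cluster tree estimation and pruning. *IEEE Transactions on Information Theory* 60.

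El Karoui, N. and Wu, H.-T. (2016). Graph connection Laplacian methods can be made robust to noise. *Annals of Statistics* 44.

Frank, M. and Wolfe, P. (1956). An algorithm for quadratic programming. *Naval Research Logistics Quarterly* 3.

Hall, P., Marron, J. S. and Neeman, A. (2005). Geometric representation of high dimension, low sample size data. *Journal of the Royal Statistical Society B* 67.

Jaggi, M. (2013). Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML*.

Landa, B. and Cheng, X. (2023). Robust inference of manifold density and geometry by doubly stochastic scaling. *SIAM Journal on Mathematics of Data Science* 5.

Landa, B., Coifman, R. R. and Kluger, Y. (2021). Doubly stochastic normalization of the Gaussian kernel is robust to heteroskedastic noise. *SIAM Journal on Mathematics of Data Science* 3.

Lang, U. and Schroeder, V. (1997). Kirszbraun's theorem and metric spaces of bounded curvature. *Geometric and Functional Analysis* 7.

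Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics* 28.

Li, K., Kluger, Y. and Landa, B. (2025). Euclidean distance deflation under high-dimensional heteroskedastic noise. arXiv preprint.

Liu, X. and Yang, M. C. K. (2009). Simultaneous curve registration and clustering for functional data. *Computational Statistics & Data Analysis* 53.

Paparrizos, J. and Gravano, L. (2015). k-Shape: efficient and accurate clustering of time series. *SIGMOD*.

Royer, M. (2017). Adaptive clustering through semidefinite programming. *NeurIPS*.

Sturm, K.-T. (1999). Metric spaces of lower bounded curvature. *Expositiones Mathematicae* 17.

Zhang, A. R., Cai, T. T. and Wu, Y. (2022). Heteroskedastic PCA: algorithm, optimality, and applications. *Annals of Statistics* 50.
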